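\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\def\eps{\varepsilon}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\U{\mathcal{U}}
\def\mm{\mathfrak{m}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}

\title[Comparison and computation of optimal shapes and potentials]{A comparison principle and a polynomial time algorithm for optimal shapes and potentials with changing sign data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize $\int gu$, where $u$ solves a Schr\"odinger equation with an unknown potential, or a Dirichlet problem on an unknown open set, inside a bounded Lipschitz subset of $\R^d$, $d\ge2$. The size of the control enters through a penalization (a convex nonincreasing function of the potential, or the volume) and not through a constraint. The right-hand side $f$ and the weight $g$ may both change sign. We prove that among the limit states of minimizing sequences there are a greatest and a least one, and that they depend monotonically on $f$ and $g$. Generic uniqueness, symmetry and a generic quadratic stability inequality follow. For bounded data, and penalizations with at most polynomial growth at zero, we also prove that a domain or a potential within $\eps$ of the global infimum can be computed in time polynomial in $1/\eps$.
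\end{abstract}

\medskip\textbf{Keywords:} optimal potentials, shape optimization, comparison principle, global optimization, submodularity

\medskip\textbf{Mathematics Subject Classification:} 49Q10, 49J45, 49M25, 35J10, 90C26

\section{Introduction and statement of the problem}\label{sintro}

This paper is about the two optimization problems
\be\label{pot}
\inf\bigg\{\int_D gu\,dx+\int_D\Psi(V)\,dx\ :\ -\Delta u+Vu=f,\ u\in H^1_0(D),\ V:D\to[0,+\infty]\bigg\},
\ee
\be\label{sha}
\inf\bigg\{\int_D gu\,dx+\Lambda|\O|\ :\ -\Delta u=f\hbox{ in }\O,\ u\in H^1_0(\O),\ \O\subset D\hbox{ open}\bigg\}.
\ee
Throughout, $D\subset\R^d$ is a bounded open set with Lipschitz boundary, $d\ge2$, $\Lambda\ge0$, and $f,g\in L^2(D)$ have arbitrary signs. The function $\Psi:[0,+\infty]\to[0,+\infty]$ is nonincreasing, finite and convex on $(0,+\infty)$, with $\Psi(0)=\Psi(0^+)$ and $\Psi(+\infty)=0$. The model cases are $\Lambda e^{-\alpha s}$ and $\Lambda s^{-p}$. The equation in \eqref{pot} is meant weakly in $H^1_0(D)\cap L^2(V\,dx)$.

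We call the measurable function $V$, or the set $\O$, the \emph{control}, and $u$ its \emph{state}. The cost is denoted by $J$ and its infimum by $m(f,g)$. An \emph{optimal state} is an $L^2$ limit of the states of a minimizing sequence. The set $\U(f,g)$ of optimal states is nonempty, because states are bounded in $H^1_0(D)$, and it contains the state of every optimal control.

Optimal potentials under a constraint on $\int\Psi(V)$ were introduced in \cite{bgrv} for monotone costs. Buttazzo, Maestre and Velichkov \cite{bmv} obtained existence when only one of $f$, $g$ has constant sign. They derived first order conditions from the Lagrangian form \eqref{pot}, and computed potentials and shapes by a gradient method. Shapes with changing sign data are studied in \cite{bv}, and the regularity of optimal sets in \eqref{sha}, for comparable data of fixed sign, in \cite{bmmtv}. These works do not say how different minimizers are related, nor how a global minimizer can be found.

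When $g=-f$, problem \eqref{sha} amounts to minimizing a functional of Alt--Caffarelli type. Minimizers can then be compared by testing with their maximum and minimum (see \cite{ls} for a general account of this method), and the discrete problem is a submodular minimization \cite{ag,hgp}. For non-proportional data this reduction is lost, as stressed in \cite{bmmtv}. The cost is not submodular in the control either. Indeed, its mixed second variation in $V$ at two points is $G_V(x,y)\big(u(x)v(y)+u(y)v(x)\big)$, where $G_V$ is the Green function and $v$ is the state for the datum $g$, and this has no sign. On the numerical side, finite element approximations of planar optimal shapes with a bounded number of holes converge \cite{cz}, and lower bounds for bilinear control problems are given by McCormick relaxations \cite{pm}. We know of no earlier polynomial bound for the global solution of \eqref{pot} or \eqref{sha} with general data.

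We prove the following results for both problems.
\begin{itemize}
\item The set $\U(f,g)$ has a greatest and a least element, and both are nondecreasing in $f$ and nonincreasing in $g$ (Theorem \ref{tcomp}). In particular they inherit every symmetry of the data.
\item For the weight $g+t$, $t\in\R$, the optimal state $u_*$ is unique except for countably many $t$. For almost every $t$, all controls satisfy $J-m\ge c_t\|u-u_*\|_{L^1}^2$ with $c_t>0$ (Theorem \ref{tuniq}).
\item Let $D$ be fixed, $|f|,|g|\le1$, and let $\Psi$ grow at most polynomially at $0$. From averages of $f$ and $g$ over cubes one can compute, in time polynomial in $1/\eps$, a potential or an open set with $J\le m+\eps$ (Theorem \ref{talg}). No condition is imposed on the regularity or the topology of the competitors.
\end{itemize}

The penalized form matters, since the comparison principle is false under a volume constraint (Remark \ref{rcon}). We do not study whether the infima are attained. The degree of our polynomial is large, and we make no claim of practical efficiency.

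The proof has two parts. On a grid, we regard the Jacobi iteration for the state equation as a controlled dynamical system, and show that its value function has the order structure which the cost lacks. The tools come from monotone dynamic programming \cite{topkis,hp} and from the theory of ultramodular functions \cite{mm,fl}. We then show that the grid problem approximates the continuous one at a polynomial rate, uniformly over all controls. This requires separating the positive and negative phases of an arbitrary state, and turning a potential into a domain by an explicit perforation, in the spirit of \cite{cm}.

Section \ref{sgrid} treats the grid problem and Section \ref{sconv} its convergence. The comparison principle and its consequences are in Section \ref{scomp}, and the algorithm is in Section \ref{salg}.

\section{The problem on a grid}\label{sgrid}

In this section and in the next one we assume $\Psi\le\Lambda$. To treat \eqref{sha} at the same time, we set in that case $\Psi=\Lambda1_{[0,+\infty)}$ and associate with $\O$ the potential equal to $0$ in $\O$ and to $+\infty$ elsewhere. Its state remains the one in \eqref{sha}.

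Let $X=h\Z^d\cap D$, $n=\#X$ and $\tau=h^2/(2d)$. Let $\Delta_h$ be the usual $(2d+1)$-point Laplacian, and let $f_i,g_i$ be the nodal values of the data, here assumed continuous. The state of $V\in[0,+\infty]^X$ solves $-\Delta_hu+Vu=f$ at the nodes where $V<+\infty$, and vanishes at all other points of $h\Z^d$. We set
$$J_h(V)=h^d\sum_{i\in X}\big(g_iu_i+\Psi_h(V_i)\big),\qquad m_h=\min J_h,$$
where $\Psi_h(s)=\Psi\big(s/(1+\tau s)\big)$ for finite $s$ and $\Psi_h(+\infty)=0$. The function $\Psi_h$ is nonincreasing and $\Psi\le\Psi_h\le\Lambda$.

Let $K=I+\tau\Delta_h$ on $\R^X$ be the matrix that averages over the $2d$ neighbours. It is symmetric with nonnegative entries. By the discrete Poincar\'e inequality, its Euclidean operator norm satisfies $\rho:=\|K\|\le1-h^2/C$. With $\theta=1/(1+\tau V)\in[0,1]^X$ and $b=\tau f$, the state $u_\theta$ is the solution of
$$u=\theta(Ku+b),$$
where products of vectors are taken componentwise. Moreover $\Psi_h(V_i)=c(\theta_i)$, where $c(0)=0$ and $c(\theta)=\Psi((1-\theta)/\tau)$ for $\theta>0$. The function $c$ is nondecreasing and lower semicontinuous on $[0,1]$, and convex on $(0,1]$.

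For later use we allow upper bounds $\bar\theta\in[0,1]^X$, and put
\be\label{mm}
\mm=\min\Big\{g\cdot u_\theta+\sum_ic(\theta_i)\ :\ 0\le\theta\le\bar\theta\Big\}.
\ee
Thus $m_h=h^d\mm$ when $\bar\theta=1$. We also write $L=\|g\|/(1-\rho)$ and $w=(I-K)^{-1}|b|$, where $|b|=(|b_i|)_i$. If $|z|\le w$, then $|Kz+b|\le w$.

A function $H$ is \emph{submodular} if $H(x\vee y)+H(x\wedge y)\le H(x)+H(y)$. It has \emph{decreasing increments} if
\be\label{di}
H(x+p+q)+H(x)\le H(x+p)+H(x+q)\qquad\hbox{for all }x\hbox{ and all }p,q\ge0.
\ee
We use three elementary facts (see \cite{topkis,mm}). First, \eqref{di} implies submodularity. Second, a submodular function on $\R^N$ that is concave in each coordinate satisfies \eqref{di}; this is clear when $p,q$ are multiples of coordinate vectors, and follows in general by telescoping. Third, minimizing a submodular function over some of its variables gives a submodular function.

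\begin{lemm}\label{lell}
The function $\ell_i:\R^2\to[0,+\infty]$ given by
$$\ell_i(y,z)=\min\{c(\theta)\ :\ 0\le\theta\le\bar\theta_i,\ \theta y=z\},\qquad\min\emptyset=+\infty,$$
is submodular.
\end{lemm}

\begin{proof}
Let $y<y'$ and $z>z'$, with $z=\theta y$ and $z'=\theta'y'$ for some $\theta,\theta'\in[0,\bar\theta_i]$. We must show that $\ell_i(y,z')+\ell_i(y',z)\le c(\theta)+c(\theta')$.

The case $y\le0\le y'$ is impossible, since it gives $z\le0\le z'$. As $\ell_i$ is even, we may assume $0<y<y'$. The numbers $z'/y$ and $z/y'$ then lie in $[\theta',\theta]$, and their product is $\theta\theta'$. If $\theta'=0$, the claim follows from the monotonicity of $c$. Otherwise it follows from the convexity of $s\mapsto c(e^s)$.
\end{proof}

\begin{lemm}\label{lbell}
For every $\beta\in(0,1)$ there are functions $F,G$ on $\R^X$, depending also on $b$ and $g$, such that
\be\label{bell}
F(z)=G(Kz+b),\qquad G(y)=\min_{z'}\Big\{\sum_i\ell_i(y_i,z'_i)+g\cdot z'+\beta F(z')\Big\}.
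\ee
They have decreasing increments in $(z,b,-g)$ and in $(y,b,-g)$, respectively. Their Lipschitz constants in the first variable are at most $\rho L$ and $L$.
\end{lemm}

\begin{proof}
Start from $F_0=0$ and define
$$G_k(y)=\min_{0\le\theta\le\bar\theta}\Big\{\sum_ic(\theta_i)+g\cdot(\theta y)+\beta F_k(\theta y)\Big\},\qquad F_{k+1}(z)=G_k(Kz+b).$$
We claim that $F_k$ is $\rho L$-Lipschitz in $z$, concave in $(z,b)$, concave in $g$, and has decreasing increments in $(z,b,-g)$.

Assume this for $F_k$. Then $G_k$ is Lipschitz in $y$ with constant $\|g\|+\rho L=L$. Being a minimum of concave functions, it is concave in $(y,b)$ and concave in $g$. It is also the minimum over $z'$ of
$$\sum_i\ell_i(y_i,z'_i)+g\cdot z'+\beta F_k(z'),$$
which is submodular in $(y,z',b,-g)$ by Lemma \ref{lell}. Hence $G_k$ is submodular in $(y,b,-g)$, and so has decreasing increments. The map $(z,b,-g)\mapsto(Kz+b,b,-g)$ is linear and order preserving, so the claim holds for $F_{k+1}$.

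Every ball of radius at least $\|b\|/(1-\rho)$ centred at the origin is invariant under the maps $z\mapsto\theta(Kz+b)$. On such a ball the recursion is a $\beta$-contraction for the uniform norm. Thus $F_k$ and $G_k$ converge, and the limits have the required properties.
\end{proof}

The next lemma says that changing the control from one iteration to the next gives no advantage in the long run.

\begin{lemm}\label{lerg}
For every $z\in\R^X$ we have $(1-\beta)F(z)\to\mm$ as $\beta\to1$.
\end{lemm}

\begin{proof}
The Lipschitz constant of $F$ does not depend on $\beta$, so the upper and lower bounds may be proved at different points. If $\theta$ is optimal in \eqref{mm}, then \eqref{bell} with $z=z'=u_\theta$ gives $(1-\beta)F(u_\theta)\le\mm$.

For the lower bound, let $\Phi(y,z')$ be the expression minimized in \eqref{bell}. Call $z'$ a \emph{successor} of $z$ if it minimizes $\Phi(Kz+b,\cdot)$. Suppose that $z^1\le z^0$, that $z^1$ is a successor of $z^0$, and that $\tilde z$ is a successor of $z^1$. With $y^k=Kz^k+b$ we have $y^1\le y^0$, and submodularity gives
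$$\Phi(y^1,\tilde z\wedge z^1)+\Phi(y^0,\tilde z\vee z^1)\le\Phi(y^1,\tilde z)+\Phi(y^0,z^1).$$
Since $\Phi(y^0,\tilde z\vee z^1)\ge\Phi(y^0,z^1)$, the vector $\tilde z\wedge z^1$ is also a successor of $z^1$.

All successors of $w$ lie below $w$. We therefore obtain a sequence of successors
$$w=z^0\ge z^1\ge\dots\ge-w,\qquad z^{k+1}=\theta^k(Kz^k+b),$$
with $F(w)=\sum_k\beta^ka_k$, where $a_k=g\cdot z^{k+1}+\sum_ic(\theta_i^k)$. From $u_{\theta^k}-z^{k+1}=\theta^kK(u_{\theta^k}-z^k)$ we get
$$\|u_{\theta^k}-z^{k+1}\|\le\frac{\|z^{k+1}-z^k\|}{1-\rho},\qquad\hbox{hence}\qquad\mm\le a_k+L\|z^{k+1}-z^k\|.$$
By monotonicity, $\sum_k\|z^{k+1}-z^k\|\le2\sum_iw_i$. Multiplying by $(1-\beta)\beta^k$ and summing, we find $\mm\le(1-\beta)\big(F(w)+2L\sum_iw_i\big)$.
\end{proof}

Inequality \eqref{di} is preserved by pointwise limits, so Lemmas \ref{lbell} and \ref{lerg} give the following result.

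\begin{theo}\label{tgrid}
The value $m_h$ has decreasing increments as a function of $(f,-g)$.
\end{theo}

\section{Convergence of the grid problems}\label{sconv}

In this section $f,g$ are defined on $\R^d$, with $|f|,|g|\le1$ and Lipschitz constants at most $M$, where $M\ge1$. The letter $C$ denotes constants depending only on $D$, and $h$ is small in terms of $D$.

We identify a grid function with the function that is constant on each cube $Q_i=i+[-h/2,h/2)^d$. The data give in this way functions $f_h,g_h$. The index $\sigma=0$ refers to the continuous problem and $\sigma=h$ to the grid problem, so that $\Delta_0=\Delta$, $f_0=f$, $J_0=J$. States are extended by zero to $\R^d$.

Let $\{\sigma,\sigma'\}=\{0,h\}$. We fix a control $V$ of the problem $\sigma$, with state $u$, and look for a control of the problem $\sigma'$ with almost the same cost. The maximum principle and the energy estimate give
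\be\label{unif}
|u|\le C,\qquad\|u(\cdot+z)-u\|_{L^1}\le C|z|.
\ee
The resolvent $R$ of any control, on the grid or not, is symmetric and bounded on $L^\infty$. Hence
\be\label{l1}
\|Re\|_{L^1}\le C\|e\|_{L^1}.
\ee
With the convention $\infty\cdot0=0$, we also have
\be\label{kato}
-\Delta_\sigma u^\pm+Vu^\pm\le\pm f_\sigma1_{\{\pm u>0\}}\qquad\hbox{in }\R^d.
\ee
On the grid this is checked node by node. For $\sigma=0$, test the equation with $\min\{\phi,ku^\pm\}$, where $0\le\phi\in C_c^\infty(\R^d)$, drop the nonnegative term $k\int_{\{ku^\pm\le\phi\}}|\nabla u^\pm|^2$, and let $k\to\infty$.

Put $r=h^{1/4}$ and $v_\pm=\eta_r*u^\pm$, where $\eta_r$ is a standard mollifier supported in $B_r$. By Taylor's formula,
\be\label{cons}
|\Delta v_\pm-\Delta_hv_\pm|\le Ch^2r^{-4}\le Cr,\qquad|\Delta_\sigma v_\pm|\le Cr^{-2}.
\ee

States need not be equicontinuous. Nevertheless their two phases are uniformly separated above a small level.

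\begin{lemm}\label{lsep}
There are $\gamma\in(0,1/2]$ and $C_1\ge1$, depending only on $D$, such that for $t=C_1r^\gamma$ the sets $\{v_+>t\}$, $\{v_->t\}$ and $\R^d\setminus D$ are at mutual distance at least $r^{1/(d+2)}$.
\end{lemm}

\begin{proof}
By \eqref{unif}, \eqref{kato} and \eqref{cons}, we have $0\le v_\pm\le C$, $\Delta v_\pm\ge-C$ and $\|v_\pm-u^\pm\|_{L^1}\le Cr$. Now $u^+u^-=0$, and $u$ vanishes at distance greater than $\sqrt dh$ from $D$. It follows that
$$\int_{\R^d}\min\{v_+,v_-\}\,dx+\int_{\R^d\setminus D}(v_++v_-)\,dx\le Cr.$$

Fix $x\in\R^d$, and consider the integers $k\ge1$ with $s=3^{-k}\ge r^{1/(d+2)}$. Say that $k$ is \emph{good} for $v\in\{v_+,v_-\}$ if there is $A\subset B_s(x)$ with $|A|\ge s^d/C$ and $\int_Av\le Cr$. Every $k$ is good for $v_+$ or for $v_-$, because one of the sets $\{v_+\le v_-\}$, $\{v_-\le v_+\}$ fills half of the ball. If $x\notin D$, every $k$ is good for both, because $\partial D$ is Lipschitz.

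Let $M_k=\sup_{B_s(x)}v$. For $y\in B_s(x)$ we have $A\subset B_{2s}(y)\subset B_{3s}(x)$. If $k$ is good, the mean value inequality on $B_{2s}(y)$ gives
$$M_k\le\kappa M_{k-1}+Crs^{-d}+Cs^2\le\kappa M_{k-1}+C9^{-k},$$
with $\kappa\in[1/2,1)$ depending only on $D$. So, for $C'$ large, the sequence $M_k+C'9^{-k}$ is nonincreasing and is reduced by the factor $\kappa$ at each good step.

The number of steps is of order $|\log r|$, and at least half of them are good for one of the two functions. That function is therefore at most $C_1r^\gamma$ on the ball of radius $r^{1/(d+2)}$ centred at $x$. If $x\notin D$, this holds for both functions. The conclusion follows.
\end{proof}

We keep this value of $t$, noting that $r\le r/t\le t$. Let $S\phi=\eta_r*\phi$ if $\sigma'=0$. If $\sigma'=h$, let $S\phi$ be the grid function given by the averages of $\eta_r*\phi$ over the cubes $Q_i$. Define
\be\label{defs}
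\begin{aligned}
P_\pm&=Su^\pm,&\qquad\mu_\pm&=S\big(\Delta_\sigma u^\pm\pm f_\sigma1_{\{\pm u>0\}}\big),\\
U_\pm&=\{P_\pm>t\},&\hat f_\pm&=\mu_\pm-\Delta_{\sigma'}P_\pm.
\end{aligned}
\ee
By Lemma \ref{lsep}, the sets $U_+$, $U_-$ and $\R^d\setminus D$ are at mutual distance greater than $h$.

\begin{lemm}\label{lsmooth}
We have $0\le\mu_\pm\le Cr^{-2}$ and $\|P_\pm-u^\pm\|_{L^1}\le Cr$. Moreover
$$\int_{U_\pm}|\hat f_\pm\mp f_{\sigma'}|\,dx\le CMt,\qquad
\int_{U_\pm}\Psi_h\Big(\frac{\mu_\pm}{P_\pm}\Big)\,dx\le\int_{\{\pm u>0\}}\Psi(V)\,dx+C\Lambda t.$$
\end{lemm}

\begin{proof}
We treat the sign $+$ and drop the subscript. By \eqref{kato} and \eqref{cons}, $0\le S(Vu^+)\le\mu\le Cr^{-2}$. The kernel $k(x,y)$ of $S$ has integral $1$ in each variable and satisfies $0\le k\le Cr^{-d}1_{\{|x-y|\le2r\}}$. Hence \eqref{unif} gives $\|P-u^+\|_{L^1}\le Cr$, and also $\int E\,dx\le Cr$, where
$$E(x)=\int k(x,y)\,|u^+(y)-P(x)|\,dy.$$

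The operator $\Delta_h$ commutes with convolution and with averaging over the cubes $Q_i$. So \eqref{cons} gives $|\hat f-S(f_\sigma1_{\{u>0\}})|\le Cr$. On $U$ we have $S1_{\{u\le0\}}\le E/t$, and therefore $|\hat f-f_{\sigma'}|\le E/t+CMr$. This proves the first integral estimate.

For $x\in U$, apply Jensen's inequality to the probability measure $k(x,y)u^+(y)\,dy/P(x)$, which is concentrated on $\{V<+\infty\}$. With $W=\mu/P$ we get
$$\Psi(W)\le\Psi\Big(\frac{S(Vu^+)}P\Big)\le\frac{S(\Psi(V)u^+)}P\le S\big(\Psi(V)1_{\{u>0\}}\big)+\frac{\Lambda E}t.$$
Finally, by convexity and since $W\le Cr^{-3}$ on $U$,
$$\Psi_h(W)\le\Psi(W)+\tau W\Psi(0)\le\Psi(W)+C\Lambda r.$$
Integration over $U$ gives the second estimate.
\end{proof}

\begin{theo}\label{tconv}
Under the assumptions of this section, for every control $V$ of the problem $\sigma$ there is a control of the problem $\sigma'$ whose cost is at most $J_\sigma(V)+C(M+\Lambda)h^{\gamma/4}$. In particular, for both \eqref{pot} and \eqref{sha},
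$$|m_h-m|\le C(M+\Lambda)h^{\gamma/4}.$$
\end{theo}

\begin{proof}
Let $\hat f=\pm\hat f_\pm$ on $U_\pm$ and $\hat f=f_{\sigma'}$ elsewhere. In each case below we construct a control with two properties:
\begin{itemize}
\item[(a)] its state for the right-hand side $\hat f$ is within $Ct$ of $u$ in $L^1$;
\item[(b)] its penalization is at most $\sum_\pm\int_{U_\pm}\Psi_h(\mu_\pm/P_\pm)\,dx$.
\end{itemize}
The theorem then follows from Lemma \ref{lsmooth}, from \eqref{l1}, and from $|g-g_h|\le CMh$. Put
$$u'=(P_+-t)^+-(P_--t)^+,$$
so that $\|u'-u\|_{L^1}\le Ct$.

\smallskip
\emph{A control on the grid.} Let $\sigma'=h$. At a node of $U_\pm$ we have $\Delta_h(P_\pm-t)^+\ge\Delta_hP_\pm$, and no neighbour belongs to $U_\mp$. Define
$$V'=\frac{\hat f_\pm+\Delta_h(P_\pm-t)^+}{P_\pm-t}\ge\frac{\mu_\pm}{P_\pm}\quad\hbox{on }U_\pm,\qquad V'=+\infty\quad\hbox{elsewhere}.$$
Then $u'$ is the state of $V'$ for the datum $\hat f$, and (a), (b) hold.

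\smallskip
\emph{A potential.} Let $\sigma'=0$ in problem \eqref{pot}, and define
\be\label{outV}
V'=\frac{\mu_\pm}{P_\pm-t}\quad\hbox{on }U_\pm,\qquad V'=+\infty\quad\hbox{elsewhere}.
\ee
Property (b) is clear, and $u'\in H^1_0(D)\cap L^2(V'dx)$. A test function $\phi$ in this space vanishes a.e. outside $U_+\cup U_-$. Since these two sets are at positive distance, $\phi_\pm=\phi1_{U_\pm}\in H^1_0(D)$, and
$$\int\nabla u'\cdot\nabla\phi_\pm=\pm\int\nabla P_\pm\cdot\nabla\phi_\pm=\pm\int(\hat f_\pm-\mu_\pm)\phi_\pm=\int(\hat f-V'u')\phi_\pm.$$
So $u'$ is the state of $V'$ for the datum $\hat f$, which gives (a).

\smallskip
\emph{A domain.} Let $\sigma'=0$ in problem \eqref{sha}. We concentrate $\mu_\pm$ at the nodes. With $\Gamma$ the fundamental solution of $-\Delta$, define
\be\label{outO}
\tilde P_\pm(x)=P_\pm(x)+\sum_{i\in h\Z^d}\int_{Q_i}\mu_\pm(y)\big(\Gamma(x-y)-\Gamma(x-i)\big)\,dy,\qquad\O_\pm=\{\tilde P_\pm>2t\},
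\ee
and $\O=\O_+\cup\O_-$. The sum is finite. Since $\nabla\Gamma\in L^1_{loc}$, we have $\|\tilde P_\pm-P_\pm\|_{L^1(D)}\le Chr^{-2}$.

We also need a pointwise upper bound. If $|x-i|\ge2\sqrt dh$, the difference of the two values of $\Gamma$ is at most $Ch|x-y|^{1-d}$. For the other cubes it is at most $\Gamma(x-y)-\Gamma(3\sqrt dh\,e_1)$, whose integral over $B_{3\sqrt dh}(x)$ is $Ch^2$. Thus
$$\tilde P_\pm\le P_\pm+Chr^{-2}\le P_\pm+t\qquad\hbox{on }\R^d.$$
Hence $\O_\pm\subset U_\pm$, which gives $\O\subset D$ and (b).

The function $\tilde P_\pm$ tends to $-\infty$ at the nodes $i$ with $\int_{Q_i}\mu_\pm>0$, because $d\ge2$. Away from these nodes it is smooth and solves $-\Delta\tilde P_\pm=\hat f_\pm$. Therefore $\O_\pm$ are disjoint open sets, and
$$(\tilde P_+-2t)^+-(\tilde P_--2t)^+\in H^1_0(\O)$$
is exactly the state of $\O$ for the datum $\hat f$. It is within $Ct$ of $u'$ in $L^1$, so (a) holds.
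\end{proof}

\begin{rema}\label{rred}
Two reductions extend the scope of Theorem \ref{tconv}.

First, let $u_1,u_2$ be the states of one control for the data $f_1,f_2$. The energy estimate gives
\be\label{hm1}
\Big|\int_Dg_1u_1-\int_Dg_2u_2\Big|\le C\big(\|g_1\|_{H^{-1}}\|f_1-f_2\|_{H^{-1}}+\|f_2\|_{H^{-1}}\|g_1-g_2\|_{H^{-1}}\big).
\ee
In particular $m$ is continuous on $L^2(D)\times L^2(D)$.

Second, if $\Psi$ is unbounded, let $J^\delta$ be the cost for the bounded penalization $\Psi(\cdot+\delta)$. The resolvent identity gives
\be\label{shift}
J^\delta(V)\le J(V),\qquad J(V+\delta)\le J^\delta(V)+C\delta\|f\|_{L^2}\|g\|_{L^2}.
\ee
So the two infima differ by $O(\delta)$.
\end{rema}

\section{Comparison of optimal states}\label{scomp}

We return to the general assumptions of Section \ref{sintro}. The results below hold for each of the problems \eqref{pot} and \eqref{sha}.

\begin{lemm}\label{lval}
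The function $m$ has decreasing increments in $(f,-g)\in L^2(D)\times L^2(D)$. Moreover, for every $k\in L^2(D)$,
\be\label{dan}
\lim_{s\to0^+}\frac{m(f,g)-m(f,g-sk)}s=\max_{u\in\U(f,g)}\int_Dku\,dx.
\ee
\end{lemm}

\begin{proof}
For Lipschitz data and bounded $\Psi$, Theorem \ref{tconv} gives $m_h\to m$; the normalization $|f|,|g|\le1$ is obtained by multiplying $f$, $g$ and $\Psi$ by constants. So \eqref{di} follows from Theorem \ref{tgrid}. It extends to the general case by Remark \ref{rred}.

The limit in \eqref{dan} exists because $m$ is concave in $g$. For $u\in\U(f,g)$ we have $m(f,g-sk)\le m(f,g)-s\int ku$. Conversely, let $u_s$ be the state of a control that is optimal within $s^2$ for the weight $g-sk$. Then
$$m(f,g)-m(f,g-sk)\le s\int_Dku_s\,dx+s^2.$$
As $s\to0$ these controls are minimizing for the weight $g$. A subsequence of $u_s$ thus converges to an element of $\U(f,g)$, and \eqref{dan} follows.
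\end{proof}

\begin{theo}\label{tcomp}
For all $f,g\in L^2(D)$ there are $\underline u(f,g),\overline u(f,g)\in\U(f,g)$ such that
$$\underline u(f,g)\le u\le\overline u(f,g)\qquad\hbox{for every }u\in\U(f,g).$$
If $f\le f'$ and $g\ge g'$, then $\underline u(f,g)\le\underline u(f',g')$ and $\overline u(f,g)\le\overline u(f',g')$.
\end{theo}

\begin{proof}
Let $N(k)$ be the quantity in \eqref{dan}. Inequality \eqref{di} for $m$, with $p=(0,sk)$ and $q=(0,sk')$, gives
$$N(k+k')\ge N(k)+N(k')\qquad\hbox{for }k,k'\ge0.$$
Let $\overline u\in\U(f,g)$ attain $N(1)$. For $0\le k\le1$,
$$\int_D\overline u=N(1)\ge N(k)+N(1-k)\ge\int_Dk\overline u+\int_D(1-k)\overline u=\int_D\overline u.$$
Hence $N(k)=\int k\overline u$. Taking characteristic functions for $k$, we see that $\overline u\ge u$ for every $u\in\U(f,g)$.

Next use \eqref{di} with $p=(0,sk)$, $0\le k\le1$, and $q=(f'-f,g-g')$. By \eqref{dan} we get $\int k\overline u(f,g)\le\int k\overline u(f',g')$, which is the monotonicity of $\overline u$.

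Finally $\U(-f,-g)=-\U(f,g)$, so $\underline u(f,g)=-\overline u(-f,-g)$ has the required properties.
\end{proof}

\begin{rema}
An isometry that preserves $D$, $f$ and $g$ preserves $\U(f,g)$. It therefore leaves $\underline u$ and $\overline u$ invariant. For instance, radial data in a ball or an annulus always have a radial optimal state, however often they change sign.
\end{rema}

\begin{theo}\label{tuniq}
Let $f,g\in L^2(D)$.
\begin{itemize}
\item[i)] For all $t\in\R$ outside a countable set, $\U(f,g+t)$ has a single element $u_t$.
\item[ii)] If $f\le f'$ and $g\ge g'+\delta$ for a constant $\delta>0$, then $u\le u'$ for all $u\in\U(f,g)$ and $u'\in\U(f',g')$.
\item[iii)] For almost every $t$ there is $c_t>0$ such that every control, with state $u$ and cost $J$ for the weight $g+t$, satisfies
$$J-m(f,g+t)\ge c_t\|u-u_t\|_{L^1(D)}^2.$$
\end{itemize}
\end{theo}

\begin{proof}
The function $\psi(t)=m(f,g+t)$ is concave and Lipschitz. By \eqref{dan},
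$$\psi'_-(t)=\int_D\overline u(f,g+t)\,dx,\qquad\psi'_+(t)=\int_D\underline u(f,g+t)\,dx.$$
At every point where $\psi$ is differentiable the two extreme states coincide, which proves i). For ii), choose such a point $t\in(-\delta,0)$. Theorem \ref{tcomp} gives $\overline u(f,g)\le u_t\le\underline u(f',g')$.

For iii), recall that a monotone function is differentiable almost everywhere. Since $\psi'_\pm$ are also bounded, for almost every $t$ there is $A>0$ with
$$\psi'_-(t-s)-\psi'_+(t+s)\le As\qquad\hbox{for all }s>0.$$
Let $|k|\le1$ and $u'\in\U(f,g+t+sk)$. By Theorem \ref{tcomp}, both $u'$ and $u_t$ lie between $\underline u(f,g+t+s)$ and $\overline u(f,g+t-s)$. Hence $\|u'-u_t\|_{L^1}\le As$. For any control we obtain
$$J+s\int_Dku\ \ge\ m(f,g+t+sk)\ \ge\ \psi(t)+s\int_Dku'\ \ge\ \psi(t)+s\int_Dku_t-As^2.$$
Now take $k=\operatorname{sign}(u_t-u)$ and $s=\|u-u_t\|_{L^1}/(2A)$. This gives iii) with $c_t=1/(4A)$.
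\end{proof}

Inequality iii) is global and needs no regularity of the optimal control. For stability inequalities in other optimal control problems we refer to \cite{cmp}.

\begin{rema}\label{rcon}
A control that is optimal within $\eps$ for \eqref{pot} or \eqref{sha} is also optimal within $\eps$ for the constrained problem at its own value of $\int\Psi(V)$ or $|\O|$. However, Theorem \ref{tcomp} does not extend to arbitrary levels of the constraint.

Let $D$ be the union of two balls of measure $1$ with disjoint closures, let $f=1$ and $g=-1$, and impose $|\O|\le1$. By the Saint-Venant inequality each ball is optimal. A greatest optimal state would then be positive on all of $D$. This is impossible, since a limit of admissible states is nonzero on a set of measure at most $1$.
\end{rema}

\section{Computing a global minimizer}\label{salg}

\subsection{A linear program for the grid problem}

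We use the notation of Section \ref{sgrid}, with $|f|,|g|\le1$. Then $0\le w\le C_0$, for an integer $C_0$ depending only on $D$.

Let $X_i\subset X$ consist of the node $i$ and its neighbours. For $\delta\in(0,1)$ let $\Sigma=\delta\Z\cap[-C_0-1,C_0+1]$. For $s\in\Sigma^{X_i}$ put
$$c_i^\delta(s)=\min\big\{c(\theta)\ :\ 0\le\theta\le\bar\theta_i,\ |s_i-\theta(Ks+b)_i|\le2\delta\big\},$$
and discard the configurations $s$ for which no such $\theta$ exists. The unknowns of the program are probability vectors $\pi_i$ on the remaining configurations. We require that, for each $j$, the law of $s_j$ be the same under all the $\pi_i$ with $j\in X_i$. The value of the program is
\be\label{lp}
\mm^\delta=\min_\pi\sum_{i\in X}\sum_s\pi_i(s)\big(g_is_i+c_i^\delta(s)\big).
\ee
There are at most $n(\#\Sigma)^{2d+1}$ unknowns.

Programs of this form are standard in discrete optimization, where they are exact for submodular costs \cite{ktz}. They are also related to the occupation measure relaxations of \cite{kr}. Our local costs need not be submodular, and exactness will come from Lemma \ref{lbell}.

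\begin{lemm}\label{llp}
We have $|\mm^\delta-\mm|\le2\sqrt n\,L\,\delta$.
\end{lemm}

\begin{proof}
Round the state of a minimizer of \eqref{mm} to the nearest point of $\Sigma^X$. The corresponding Dirac masses are admissible in \eqref{lp}, so $\mm^\delta\le\mm+\sqrt n\|g\|\delta$.

For the converse, take an optimal vertex $\pi$ of the feasible polytope. Its entries are rational, say multiples of $1/N$. For each $i$, write $\pi_i$ as a list of $N$ equally likely configurations. For each configuration choose $\theta$ attaining $c_i^\delta$, and record the three numbers
$$s_i,\qquad y_i=(Ks+b)_i,\qquad z_i=\theta y_i.$$
Sort the three lists separately in increasing order. Doing this for all $i$ gives three nondecreasing sequences of vectors $s^k,y^k,z^k\in\R^X$, $1\le k\le N$. They have the following properties.
\begin{itemize}
\item[(a)] $|z_i^k-s_i^k|\le2\delta$, since sorting does not increase the uniform distance between two lists.
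\item[(b)] $\sum_k\ell_i(y_i^k,z_i^k)\le N\sum_s\pi_i(s)c_i^\delta(s)$. Indeed, by Lemma \ref{lell}, exchanging two values of $z_i$ that are ordered oppositely to the values of $y_i$ does not increase the sum of the $\ell_i$.
\item[(c)] With $\hat y^k=Ks^k+b$, we have $\sum_{k\ge l}(\hat y^k-y^k)\ge0$ for every $l$, with equality for $l=1$. Indeed $K$ has nonnegative entries and the marginals agree, and the sum of $s_j$ over any $N-l+1$ configurations is at most $\sum_{k\ge l}s_j^k$.
\end{itemize}

We claim that $\sum_kG(\hat y^k)\le\sum_kG(y^k)$, which is a form of the inequality of Fan and Lorentz \cite{fl}. Mollification preserves \eqref{di}, so we may assume that $G$ is smooth. For $\lambda\in[0,1]$, the vectors $a^k=\nabla G(y^k+\lambda(\hat y^k-y^k))$ are nonincreasing in $k$, by \eqref{di}. Summation by parts and (c) give
$$\frac d{d\lambda}\sum_kG\big(y^k+\lambda(\hat y^k-y^k)\big)=\sum_{l\ge2}(a^l-a^{l-1})\cdot\sum_{k\ge l}(\hat y^k-y^k)\le0,$$
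and the claim follows.

Using the claim, \eqref{bell}, (a) and (b), we obtain
\[\begin{split}
\sum_kF(s^k)\le\sum_kG(y^k)&\le\sum_k\Big(\sum_i\ell_i(y_i^k,z_i^k)+g\cdot z^k+\beta F(z^k)\Big)\\
&\le N\mm^\delta+2N\sqrt n\,L\,\delta+\beta\sum_kF(s^k).
\end{split}\]
Move the last sum to the left and let $\beta\to1$. By Lemma \ref{lerg}, $\mm\le\mm^\delta+2\sqrt n\,L\,\delta$.
\end{proof}

\subsection{The algorithm}

We measure time in bit operations. The data are read through queries of unit cost. A query tells whether a rational point belongs to $D$, or returns a prescribed number of digits of one of the following: the average of $f$ or $g$ over a cube with rational vertices (the data being extended by zero), or the value of $\Psi$ at a rational point.

\begin{lemm}\label{lround}
Let $\Psi\le\Lambda$, let $1/h$ be an integer, and let $f_i,g_i\in[-1,1]$ be multiples of $h$. For $\eps>0$, one can compute a rational $\theta\in[0,1]^X$ whose cost is at most $m_h+\eps$, in time polynomial in $1/h$, $1/\eps$ and $\Lambda$.
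\end{lemm}

\begin{proof}
Write $\mm(\bar\theta)$ for the value of \eqref{mm}. The quantities $n$, $L$ and $\|w\|$ are polynomially bounded in $1/h$. For rational $\delta$ and $\bar\theta$, the minimum defining $c_i^\delta$ is attained at the least admissible $\theta$, which is rational. Linear programs are solvable in polynomial time \cite{sch}. So, by Lemma \ref{llp}, we can compute $\mm(\bar\theta)$ within any error $e$, in time polynomial also in $1/e$ and in the length of $\bar\theta$.

Fix an integer $q$ and start from $\bar\theta=1$. Whenever lowering one positive coordinate of $\bar\theta$ by $1/q$ raises the computed value by at most $2e$, we lower it. There are at most $nq$ such steps, and each raises the true value by at most $4e$.

When the procedure stops, lowering any positive coordinate strictly increases $\mm(\bar\theta)$. Hence a minimizer $\theta^*$ for the final $\bar\theta$ satisfies
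$$\theta:=(\bar\theta-1/q)^+\le\theta^*\le\bar\theta.$$
We have $c(\theta_i)\le c(\theta_i^*)$. Moreover
$$u_\theta-u_{\theta^*}=\theta K(u_\theta-u_{\theta^*})+(\theta-\theta^*)(Ku_{\theta^*}+b),$$
so $|g\cdot(u_\theta-u_{\theta^*})|\le L\|w\|/q$. The cost of $\theta$ in \eqref{mm} is thus at most $\mm(1)+4nqe+L\|w\|/q$. It remains to choose first $q$ and then $e$.
\end{proof}

\begin{theo}\label{talg}
Fix $D$, and fix either $\Lambda$ in problem \eqref{sha}, or a function $\Psi$ in problem \eqref{pot} with $\sup_{0<s<1}s^p\Psi(s)<+\infty$ for some $p\ge0$. There is an algorithm which, given $\eps\in(0,1)$ and measurable data with $|f|,|g|\le1$, runs in time polynomial in $1/\eps$ and returns
\begin{itemize}
\item[i)] a number within $\eps$ of $m(f,g)$;
\item[ii)] a control with $J\le m(f,g)+\eps$.
\end{itemize}
The control is described by a rational grid state and rational grid data, through \eqref{defs} and the explicit formula \eqref{outO} for a domain, or \eqref{outV} plus a constant for a potential.
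\end{theo}

\begin{proof}
Let $\delta$ be a small rational number comparable to $\eps$. Replace $f(x)$ and $g(x)$ by their averages over the cube of side $\delta$ centred at $x$. The new data are bounded by $1$, have Lipschitz constant $M\le C/\delta$, and are within $C\delta$ of the old ones in $H^{-1}(D)$. By \eqref{hm1}, the cost of every control changes by at most $C\delta$.

In problem \eqref{pot}, replace also $\Psi$ by $\Psi(\cdot+\delta)$. This function is bounded by $\Lambda=\Psi(\delta)$, which is polynomial in $1/\eps$. By \eqref{shift} the error is again at most $C\delta$, provided $\delta$ is added to the final potential.

Choose an integer $1/h$, polynomially bounded in $1/\eps$, so large that Theorem \ref{tconv} applies and $(M+\Lambda)h^{\gamma/4}\le\delta$. Round the nodal data to multiples of $h$ in $[-1,1]$. This is harmless, because Section \ref{sconv} uses only that $f_h,g_h$ are bounded by $1$ and are within $CMh$ of $f,g$.

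Lemma \ref{lround} gives a grid control with cost at most $m_h+\delta$. Its state solves a rational linear system, so the state and an approximation of the cost can be computed in polynomial time. By Theorem \ref{tconv}, this cost is within $C\delta$ of $m(f,g)$. The same theorem, with $\sigma=h$ and $\sigma'=0$, turns the grid state into a potential \eqref{outV} or a domain \eqref{outO}. Undoing the two replacements, we obtain a control with $J\le m(f,g)+C\delta$. Taking $C\delta\le\eps$ concludes the proof.
\end{proof}

\begin{rema}
For the weights covered by Theorem \ref{tuniq} iii), the state of the computed control is within $\sqrt{\eps/c_t}$ of the unique optimal state in $L^1(D)$. Theorem \ref{talg} applies in particular to the penalizations $e^{-\alpha V}$ and to the discontinuous changing sign data used in the simulations of \cite{bmv}, for each fixed value of the Lagrange multiplier.
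\end{rema}

\end{document}
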